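# The Rank of Valid Inequalities for Integer Bilevel Linear Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-cut solvers for bilevel integer optimization draw on several classes of valid inequalities whose relative strength is known mainly from experiments. We ask how many rounds of each class are needed to reach the convex hull of the bilevel feasible region when integrality cuts are free. For pure integer problems of fixed dimension, we determine the worst case up to constant factors.

Suppose the variables lie in $[0,N]$, the integer relaxation has dimension $D$, and there are $\ell$ linking variables. Generalized Chvátal inequalities need $\Theta(N^{2D/(D+1)})$ rounds, improving solution intersection cuts need $\Theta(N^{2(\ell+1)/(\ell+2)})$, and hypercube intersection cuts need $\Theta(N^{2\ell/(\ell+1)})$. One family of instances with a totally unimodular follower attains all three bounds. Improving direction intersection cuts need only $O(\Delta^2\log N)$ rounds, where $\Delta$ is the largest subdeterminant of the follower's constraint matrix. This bound is tight in both parameters, and its dependence on the numbers of variables and constraints is polynomial.

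## 1 Introduction

A cutting-plane method for a bilevel integer problem must remove integer points at which the follower's response is not optimal. DeNegre and Ralphs (2009) removed such points one at a time with integer no-good cuts. Fischetti et al. (2017, 2018) adapted the intersection cuts of Balas (1971), using convex sets built from an improving solution (ISICs), an improving direction (IDICs), or a hypercube around the linking variables. Tahernejad and Ralphs (2025) organized these classes and added the generalized Chvátal inequalities. They compared the classes informally by the points that a single cut removes, and they found IDICs to be the most effective on most of their non-interdiction instances. They also observed that strong inequalities can in general be expected only at higher rank.

This raises the question of how high the rank must be for each class. Battista and Ralphs (2025) define iterated IDIC closures and relate them to a hierarchy of local optimality conditions. Averkov (2011) studies convergence in the limit for general closures of this kind. We know of no earlier estimate of the growth of the rank for any of the four classes.

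The closest quantitative results concern *grid peeling*, in which all vertices of the convex hull of a set of integer points are deleted repeatedly. Har-Peled and Lidický (2013) showed that the planar grid of side $N$ vanishes after $\Theta(N^{4/3})$ steps. Ambrus et al. (2020) proved the lower bound $\Omega(N^{2d/(d+1)})$ in dimension $d$, and Yan (2026) recently proved the matching upper bound. In the bilevel setting, feasible points are not deleted, and the process must reach every facet of their convex hull exactly. We show that this does not change the exponent, and that ISICs behave like peeling in dimension $\ell+1$, however many other variables there are. IDICs require a different argument, based on a concave function of the follower's slacks.

Section 2 fixes the setting. Section 3 defines rank and develops the geometric tools. Section 4 proves an upper bound and a matching lower bound for each class and then compares them.

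## 2 Integer Bilevel Optimization

### 2.1 Formulation

The leader controls $x\in\mathbb Z_+^{n_1}$ and the follower controls $y\in\mathbb Z_+^{n_2}$. We write $z=(x,y)$ and $n=n_1+n_2$. The linear and integer relaxations have feasible regions
$$\mathcal P=\{z\ge 0 \mid A^1x+G^1y\ge b^1,\ A^2x+G^2y\ge b^2\},\qquad \mathcal S=\mathcal P\cap\mathbb Z^n .$$
The second block consists of the follower's $m_2$ constraints. An *improving solution* for $(x,y)\in\mathcal S$ is a vector $y^*\in\mathbb Z^{n_2}_+$ with $A^2x+G^2y^*\ge b^2$ and $d^2y^*<d^2y$. The difference $y^*-y$ is then an *improving direction* for $(x,y)$. The *bilevel feasible region* $\mathcal F$ consists of the points of $\mathcal S$ that have no improving solution, and the leader optimizes a linear function over $\mathcal F$.

Let $L$ index the *linking variables*, that is, the nonzero columns of $A^2$. Put $\ell=|L|$ and $D=\dim\operatorname{conv}(\mathcal S)$. Let $\Delta$ be the largest absolute value of a subdeterminant of $[A^2\ G^2]$.

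**Example 1.** Fix $1\le \ell<D$, and let $N\ge8$ be a multiple of 4. The leader chooses $x\in[0,N]^\ell$. The follower chooses $y=(y',v)\in\mathbb Z_+^{\ell}\times\mathbb Z_+^{D-\ell}$ to minimize $\sum_j v_j$, subject to $y'\ge x$, $y'\le x$ and $v\le N\mathbf 1$. The leader maximizes $\sum_j v_j$. Here $\Delta=1$, the set $\mathcal S$ is a copy of $\{0,\dots,N\}^D$, and $\mathcal F$ is its subset with $v=0$.

### 2.2 Classes of Inequalities

A *generalized Chvátal inequality* for a relaxation $\mathcal Q$ is an inequality $\pi z\ge\pi_0$ with integer data such that $\mathcal Q\cap\{\pi z\le\pi_0-1\}$ is a single point, which is not in $\mathcal F$. The integer no-good cut is a special case.

The other three classes come from the open convex sets
$$\begin{aligned}
O_{\rm IS}(y^*)&=\{z\mid d^2y>d^2y^*,\ A^2x+G^2y^*>b^2-\mathbf 1\}, && y^*\in\mathbb Z_+^{n_2},\\
O_{\rm ID}(g)&=\{z\mid A^2x+G^2(y+g)>b^2-\mathbf 1,\ y+g>-\mathbf 1\}, && g\in\mathbb Z^{n_2},\ d^2g<0,\\
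O_{\rm H}(\hat x)&=\{z\mid \|x_L-\hat x\|_\infty<1\}, && \hat x\in\mathbb Z^L .
\end{aligned}$$
For integer data, a point of $\mathcal S$ lies in $O_{\rm IS}(y^*)$ exactly when $y^*$ is an improving solution for it. It lies in $O_{\rm ID}(g)$ exactly when $g$ is an improving direction for it. The set $O_{\rm H}(\hat x)$ may contain feasible points, so it is used only after the best solution with $x_L=\hat x$ has been recorded.

Let $O$ be one of these sets, and let $R=q+\operatorname{cone}(r^1,\dots,r^n)$ be a simplicial cone with apex $q\in O$. Put $\lambda_i=\sup\{\lambda\mid q+\lambda r^i\in O\}\in(0,\infty]$. The *intersection cut* from $R$ and $O$ requires the point $q+\sum_i\mu_ir^i$ to satisfy $\sum_i\mu_i/\lambda_i\ge1$. Every point of $R$ that violates it lies in $O$.

### 2.3 Assumptions

We assume the following throughout.

**Assumption 1.** All variables and all data are integer.

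**Assumption 2.** $\mathcal P\subseteq[0,N]^n$ for an integer $N\ge2$.

**Assumption 3.** $\mathcal F\neq\emptyset$ and $\ell\ge1$.

Implied constants may depend on the dimension unless we say otherwise.

## 3 Theory of Rank

### 3.1 Cutting Sequences

To isolate the cost of enforcing the follower's optimality, we do not charge for integrality cuts. The state after $t$ rounds is therefore a set $\mathcal S_t$ of surviving integer points, and the current relaxation is $\operatorname{conv}(\mathcal S_t)$.

A round of intersection cuts can be defined in several ways, and we cover a range of definitions at once. Fix one of the three classes of open sets. For a finite set $X$, let $\operatorname{weak}(X)$ consist of the points of $X$ that satisfy every intersection cut of the class obtained from a simplicial cone containing $X$. The apex of the cone need not lie in $\operatorname{conv}(X)$. Let
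$$\operatorname{strong}(X)=X\cap\bigcap_O\operatorname{conv}(X\setminus O),$$
where $O$ ranges over the class. Then $\operatorname{strong}(X)\subseteq\operatorname{weak}(X)$.

**Definition 1.** A *cutting sequence* for a class of intersection cuts is a sequence with $\mathcal S_0=\mathcal S$ and
$$\operatorname{strong}(\mathcal S_t)\subseteq\mathcal S_{t+1}\subseteq\operatorname{weak}(\mathcal S_t).$$
For generalized Chvátal inequalities, $\mathcal S_{t+1}$ consists of the points of $\mathcal S_t$ that satisfy all such inequalities for $\operatorname{conv}(\mathcal S_t)$. The *rank* of a sequence is the least $t$ with $\mathcal S_t\subseteq\operatorname{conv}(\mathcal F)$.

Except with hypercube cuts, we always have $\mathcal F\subseteq\mathcal S_t$, so the rank is the first $t$ with $\operatorname{conv}(\mathcal S_t)=\operatorname{conv}(\mathcal F)$.

All our bounds hold for every cutting sequence. The lower bounds use only the left inclusion. They therefore apply also to methods that generate only some of the cuts, for instance those from optimal bases.

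### 3.2 Removing Faces

**Proposition 1.** *A round of generalized Chvátal inequalities deletes exactly the vertices of $\operatorname{conv}(\mathcal S_t)$ that are not in $\mathcal F$.*

*Proof.* The single point in the definition is the unique minimizer of $\pi$, so it is a vertex. It is also the only integer point of the polytope that violates the inequality. Conversely, each vertex $\hat z$ is the unique minimizer of some integer $\pi$, and we may take $\pi_0=\pi\hat z+1$. ∎

For intersection cuts we use the following consequence of the definition.

> **(★)** Suppose an $n$-dimensional simplex lies in $O$, and its cone at one of its vertices contains $X$. Then no point of the simplex belongs to $\operatorname{weak}(X)$.

Indeed, each $\lambda_i$ exceeds the length of the corresponding edge, because $O$ is open.

**Proposition 2.** *Let $\Phi$ be a nonempty face of $\operatorname{conv}(\mathcal S_t)$. Then $\mathcal S_{t+1}\cap\Phi=\emptyset$ in each of the following cases.*

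*(a) The class is ISIC or IDIC, and $\Phi$ is a vertex outside $\mathcal F$.*

*(b) The class is ISIC, $x_L$ is constant on $\Phi$, and $\Phi\cap\mathcal F=\emptyset$.*

*(c) The class is hypercube, and $x_L$ is constant on $\Phi$.*

*Proof.* In each case $x_L$ takes a constant integer value $\hat x$ on $\Phi$. Hence some supporting hyperplane $H$ meets $\operatorname{conv}(\mathcal S_t)$ exactly in $\Phi$.

We first find a set $O$ of the class and a simplex $\Sigma$ with $\Phi\subseteq\Sigma\subseteq H\cap O$. In case (a), take $\Sigma=\Phi$ and any certificate of infeasibility. In case (b), take $O=O_{\rm IS}(y^*)$, where $y^*$ is an improving solution for a vertex of $\Phi$ that minimizes $d^2y$. In case (c), take $O=O_{\rm H}(\hat x)$. In the last two cases, $O$ contains $\Phi$ and meets the affine space $H\cap\{x_L=\hat x\}$ in an open halfspace or in the whole space. Such a set contains a simplex containing the compact set $\Phi$.

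By adding nearby vertices, we may assume that $\Sigma$ has dimension $n-1$. Choose $q_0$ in its relative interior. Move $q_0$ by a distance $\varepsilon$ normal to $H$, away from $\mathcal S_t$, and call the result $q$. For small $\varepsilon$, the simplex $\operatorname{conv}(\Sigma\cup\{q\})$ lies in $O$. For each $z\in\mathcal S_t\setminus H$, the segment from $q$ to $z$ crosses $H$ at a point that tends to $q_0$ as $\varepsilon\to0$. Thus the cone at $q$ contains $\mathcal S_t$ for small $\varepsilon$, and (★) applies. ∎

### 3.3 Peeling Toward a Halfspace

We first bound the time needed to halve the violation of a coordinate inequality. Like Har-Peled and Lidický (2013), we follow many supporting hyperplanes at once. The main estimate concerns the gap between the best and second-best points for a random objective, a quantity studied in another setting by Beier and Vöcking (2006).

**Lemma 1.** *Let $k\ge0$, $h>0$ and $\kappa\in\mathbb R$. Let $Y_0\supseteq Y_1\supseteq\cdots$ be finite sets of integer points $(x,v)$ with $x\in[0,N]^k$ and $v\le\kappa+h$. Suppose no vertex of $\operatorname{conv}(Y_t)$ with $v>\kappa$ belongs to $Y_{t+1}$. Then $v\le\kappa+h/2$ on $Y_t$ for all*
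$$t\ge T:=C_k\left[(N^kh)^{2/(k+2)}+N^{2k/(k+1)}\log N+h\right],$$
*where $C_k$ depends only on $k$.*

*Proof.* For $k=0$, the largest value drops by at least one in each round while it exceeds $\kappa$. Let $k\ge1$, and put
$$\delta=\frac h{8kN},\qquad\gamma=\frac{2h}T,\qquad \varrho=\sqrt{\frac{8k\gamma N}{\delta}}=\frac{\sqrt{128}\,kN}{\sqrt T}.$$
We take $C_k\ge4$, so that $\gamma\le1/2$. Let $\theta$ be uniformly distributed on $[-\delta,\delta]^k$, and define
$$H_s(\theta)=\max\{v-\kappa+\theta x\mid(x,v)\in Y_s\}.$$
Call $\theta$ *bad* for a nonempty $Y_s$ if two distinct points have values within $\gamma$ of this maximum. We claim that this happens with probability at most $1/2$.

If $\theta$ is bad, we may take one of the two points to be a maximizer. Their difference $(\xi,\omega)$ satisfies $|\omega+\theta\xi|\le\gamma<1$, so $\xi\ne0$. There are two cases.

(i) Suppose $|\xi_i|>\varrho$ for some $i$, and put $\tau=2\gamma/\varrho$. Evaluating at the two points gives
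$$H_s(\theta+\tau e_i)+H_s(\theta-\tau e_i)-2H_s(\theta)\ge\tau|\xi_i|-\gamma>\gamma .$$
As a function of $\theta_i$, $H_s$ is convex with slopes in $[0,N]$. The left side is therefore nonnegative, and its integral over $\theta_i\in\mathbb R$ is at most $\tau^2N$. By Markov's inequality, it exceeds $\gamma$ with probability at most $\tau^2N/(2\delta\gamma)=1/(4k)$. Summing over $i$ bounds the probability of this case by $1/4$.

(ii) Suppose $1\le\|\xi\|_\infty\le\min(\varrho,N)$. Fix $\xi$ with $\|\xi\|_\infty=r$, and condition on all coordinates of $\theta$ except one with $|\xi_i|=r$. Then $\theta\xi$ is uniform on an interval of length $2\delta r$. It lies within $\gamma$ of an integer with probability at most $2\gamma+\gamma/(\delta r)$. There are $O(r^{k-1})$ vectors of norm $r$, so this case has probability
$$O\!\left(\gamma \varrho^k+\frac\gamma\delta \varrho^{k-1}\log N\right)=O\!\left(\frac{N^kh}{T^{(k+2)/2}}+\frac{N^k\log N}{T^{(k+1)/2}}\right).$$
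This is at most $1/4$ when $C_k$ is large, which proves the claim.

Now suppose that $Y_t$ contains a point with $v>\kappa+h/2$. Since $|\theta x|\le h/8$, we have $3h/8<H_s(\theta)\le9h/8$ for all $s\le t$, and every maximizer has $v>\kappa$. If $s<t$ and $\theta$ is not bad for $Y_s$, then the maximizer is unique, so it is a vertex and is deleted. In that event $H_{s+1}(\theta)\le H_s(\theta)-\gamma$. The expectation of $H_s$ thus falls by at least $\gamma/2$ per round. Hence $t\gamma/2<3h/4$, which gives $t<T$. ∎

To treat a general inequality, we approximate its normal by integer vectors at successively finer scales, in the spirit of Eisenbrand and Schulz (2003). Plain rounding would lose a factor of $\log N$. Rothvoß and Sanità (2017) suggested Diophantine approximation as a way to improve the corresponding bound for Chvátal rank in the unit cube, and Del Pia (2026) has since removed the logarithm there. The next lemma removes it here. We write $\langle u\rangle$ for the $\ell_\infty$-distance from $u$ to $\mathbb Z^n$.

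**Lemma 2.** *For $a\in\mathbb R^n$ and $j\ge0$, let $q_j$ be the least positive integer $q$ with $\langle qa\rangle\le q3^{-j}$, and put $\eta_j=q_j3^{-j}$. For every $\alpha>0$, the sum $\sum_j\eta_j^\alpha$ is bounded by a constant depending only on $n$ and $\alpha$.*

*Proof.* The choice $q=3^j$ shows that $\eta_j\le1$. Fix $i\ge1$ and put $\varepsilon=3^{-i}$. Call $s\ge0$ *void* if no integer $q$ with $3^s<q<3^{s+1}$ has $\langle qa\rangle<\varepsilon$.

On the torus $\mathbb R^n/\mathbb Z^n$, let $B=[0,\varepsilon)^n$ and
$$f_s=3^{-s}\sum_{0\le r<3^s}\mathbf 1_{B+ra},\qquad E_s=\int f_s^2 .$$
Then $E_0=\varepsilon^n$, and $E_s\ge(\int f_s)^2=\varepsilon^{2n}$. The function $f_{s+1}$ is the average of $f_s$ and its translates by $3^sa$ and $2\cdot3^sa$. By the Cauchy–Schwarz inequality, $E_{s+1}\le E_s$. If $s$ is void, the first and third of these functions have product zero, so $E_{s+1}\le\frac79E_s$. It follows that at most $n\log(1/\varepsilon)/\log(9/7)\le5ni$ indices are void.

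If $j\ge i$ and $j-i$ is not void, then some $q$ with $3^{j-i}<q<3^{j-i+1}$ has $\langle qa\rangle<3^{-i}<q3^{-j}$. In that case $\eta_j<3^{1-i}$. So at most $6ni$ indices $j$ have $\eta_j\ge3^{1-i}$, and
$$\sum_j\eta_j^\alpha\le\sum_{i\ge1}6ni\,3^{(2-i)\alpha}. \qquad ∎$$

By Cramer's rule, a nonempty integer polytope in $[0,N]^n$ is described by inequalities $az\le\beta$ with integer data and $0<\|a\|_\infty\le(nN)^n$. We call an inequality of this form *small* if some point of $[0,N]^n$ satisfies it.

**Proposition 3.** *Let $X_0\supseteq X_1\supseteq\cdots$ be sets of integer points in $[0,N]^n$. Let $az\le\beta$ be small, let $|a_{i_0}|=\|a\|_\infty$, and let $J$ be a set of $k$ coordinates. Suppose that, for every $t$ and every $p\in\mathbb Z^n$ with $p_{i_0}\neq0$, the set $X_{t+1}$ misses each face of $\operatorname{conv}(X_t)$ that lies in $\{az>\beta\}$ and on which $z_J$ and $pz$ are constant. Then $az\le\beta$ holds on $X_t$ after $O(N^{2(k+1)/(k+2)})$ rounds.*

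*Proof.* Divide the inequality by $\|a\|_\infty$, and put $\epsilon_j=24nN3^{-j}$. Initially $az-\beta\le\epsilon_0$. Stage $j$ will improve the bound from $\epsilon_j$ to $\epsilon_{j+1}$.

Take $q=q_j$ from Lemma 2, and let $p$ be an integer vector nearest to $qa$. Then $p_{i_0}=\pm q\neq0$, and $|qaz-pz|\le q\epsilon_j/24$ on $[0,N]^n$. Put
$$Y_t=\{(z_J,pz)\mid z\in X_t\},\qquad\kappa=q(\beta+\epsilon_j/24),\qquad h=q\epsilon_j=24nN\eta_j .$$
At the start of the stage, $pz\le\kappa+h$ on $X_t$. Moreover, $pz>\kappa$ implies $az>\beta$ on $[0,N]^n$. A vertex of $\operatorname{conv}(Y_t)$ above level $\kappa$ is therefore the image of a face covered by the hypothesis, and it is absent from $Y_{t+1}$. Two applications of Lemma 1 give $pz\le\kappa+h/4$. Hence
$$az-\beta\le\left(\tfrac1{24}+\tfrac14+\tfrac1{24}\right)\epsilon_j=\epsilon_{j+1}.$$

After $O(\log N)$ stages we have $\epsilon_j<(nN)^{-n}$. The original integer inequality is then violated by less than one, so it is satisfied. The total number of rounds is
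$$O\Big(N^{2(k+1)/(k+2)}\sum_j\eta_j^{2/(k+2)}+N^{2k/(k+1)}\log^2N+N\sum_j\eta_j\Big),$$
and Lemma 2 completes the proof. ∎

### 3.4 Peeling Columns

For the lower bounds we use the theorem of Andrews (1963) that a full-dimensional integer polytope $K\subset\mathbb R^d$, $d\ge2$, has $O(\operatorname{vol}(K)^{(d-1)/(d+1)})$ vertices. Projecting injectively onto coordinates when necessary, we obtain the following.

> **(A)** Every integer polytope in $[0,N]^d$ has $O(N^{d(d-1)/(d+1)})$ vertices.

Consider the following *column process*. Let $X_0=\{0,\dots,M\}^k\times\{0,\dots,N\}$, let $\operatorname{col}(\hat x)=\{(\hat x,v)\mid v\ge1\}$, and put
$$X_{t+1}=X_t\cap\bigcap_{\hat x}\operatorname{conv}\big(X_t\setminus\operatorname{col}(\hat x)\big).$$
Suppose that $X_0$ is embedded affinely in $\mathcal S$, and that each open set of a class meets $X_0$ within a single column. Then $X_t\subseteq\mathcal S_t$ for every cutting sequence of that class, by induction on $t$.

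**Proposition 4.** *The set $X_t$ contains a point with $v\ge1$ in each of the following cases.*

*(a) $M=N\ge8$ is a multiple of 4, $k\geq 1$, and $t<c_kN^{2(k+1)/(k+2)}$, where $c_k>0$ depends only on $k$.*

*(b) $k=1$, $M\ge4$ is even, $N\ge M^6$, and $t\le\frac1{20}M^2\ln N$.*

*Proof.* The points with $v=0$ are never deleted, and $X_t$ is the set of integer points of its convex hull. Let $u_t(x)$ be the concave function describing the upper boundary of that hull. Then $h_t(x)=\lfloor u_t(x)\rfloor$ is the height of the column over an integer point $x$.

A point over $x$ can be deleted only by the term $\hat x=x$. The column over $x$ is therefore unchanged unless its top is a vertex of $\operatorname{conv}(X_t)$. Using the tops of two neighboring columns, we also have, for $0<x_1<M$,
$$h_{t+1}(x)\ge\min\left\{h_t(x),\left\lfloor\tfrac12\big(h_t(x-e_1)+h_t(x+e_1)\big)\right\rfloor\right\}.\tag{1}$$

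(a) By (1), the column over $x$ loses at most
$$2+\tfrac12\big(2u_t(x)-u_t(x-e_1)-u_t(x+e_1)\big)$$
points in one round. Consider only columns with $N/4\le x_1\le3N/4$. The second differences are nonnegative, and they telescope along each line parallel to $e_1$. Their sum on one line is at most 8, since $u_t$ is concave with values in $[0,N]$.

By (A), these columns together lose
$$O\big(N^{k(k+1)/(k+2)}\big)+4(N+1)^{k-1}=O\big(N^{k(k+1)/(k+2)}\big)$$
points per round. They initially contain at least $N^{k+1}/2$ points with $v\ge1$, and the claim follows.

(b) Induction on $t$ using (1) gives
$$h_t(x)\ge N\cos^t(\pi/M)\sin(\pi x/M)-t .$$
The inequality is trivial at $x=0$ and $x=M$. We have $\cos(\pi/M)\ge e^{-\pi^2/M^2}$, so the first term is at least $\sqrt N$ at $x=M/2$ for $t$ in the stated range. Also $t\le\frac1{20}N^{1/3}\cdot6N^{1/6}<\sqrt N$. Hence $h_t(M/2)>0$. ∎

## 4 Rank of the Known Classes

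### 4.1 Generalized Chvátal Inequalities

**Theorem 1.** *The rank for generalized Chvátal inequalities is $O(N^{2D/(D+1)})$. The same upper bound holds for ISICs and IDICs.*

*Proof.* By Propositions 1 and 2(a), each round deletes all infeasible vertices. We may assume $D\ge1$. Project onto $D$ coordinates, chosen so that the projection is injective on the affine hull of $\mathcal S$. This preserves vertices.

Take a small inequality from a description of the image of $\operatorname{conv}(\mathcal F)$, and let $J$ contain all $D$ coordinates except $i_0$. If $p_{i_0}\ne0$, a face on which $z_J$ and $pz$ are constant is a vertex. It is infeasible if it violates the inequality. Proposition 3 thus applies with $k=D-1$. ∎

**Discussion.** The proof shows that grid peeling with an arbitrary nonempty set of undeletable points reaches the convex hull of that set in $O(N^{2D/(D+1)})$ steps. Yan's theorem is the corresponding statement with no undeletable points. Its proof uses the deletion of every vertex in every step.

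**Example.** Example 1 has at least $N^D$ points outside $\operatorname{conv}(\mathcal F)$. By Proposition 1 and (A), a round deletes $O(N^{D(D-1)/(D+1)})$ of them. The rank is therefore $\Omega(N^{2D/(D+1)})$. This is the counting argument of Ambrus et al. (2020).

### 4.2 Improving Solution Intersection Cuts

**Theorem 2.** *Every cutting sequence for ISICs has rank $O(N^{2(\ell+1)/(\ell+2)})$.*

*Proof.* Take a small inequality from a description of $\operatorname{conv}(\mathcal F)$. A face that lies in the violating halfspace contains no feasible point. By Proposition 2(b), it is deleted whenever $x_L$ is constant on it. Apply Proposition 3 with $J=L$. ∎

**Discussion.** The exponent does not depend on the number of second-level variables, although the conclusion concerns the convex hull in the full space. For any one inequality at any one scale, the non-linking variables matter only through the single integer $pz$.

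**Example.** In Example 1, consider the points of $\mathcal S$ with $v_j=0$ for all $j\ge2$. They form a copy of $\{0,\dots,N\}^{\ell+1}$. If $y^*=(y'^*,v^*)$ is an improving solution for one of them, then $x=y'^*$ and $v_1\ge1$. Each set $O_{\rm IS}(y^*)$ therefore meets this copy within one column. By Proposition 4(a), the rank is $\Omega(N^{2(\ell+1)/(\ell+2)})$.

### 4.3 Hypercube Intersection Cuts

**Theorem 3.** *Every cutting sequence for hypercube intersection cuts has rank $O(N^{2\ell/(\ell+1)})$.*

*Proof.* Let $Y_t$ be the projection of $\mathcal S_t$ onto $x_L$. By Proposition 2(c), no vertex of $\operatorname{conv}(Y_t)$ belongs to $Y_{t+1}$. Apply Lemma 1 with $k=\ell-1$, $\kappa=-N-2$ and $h=2N+2$. After $O(N^{2\ell/(\ell+1)})$ rounds, every point of $Y_t$ has last coordinate at most $-1$, so $Y_t$ is empty. ∎

**Discussion.** This class reduces to ordinary peeling, so the last step could also be taken from Yan (2026). Its exponent is smaller than that of ISICs because feasible points may be discarded. The price is one integer program for each value of $x_L$ that is removed.

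**Example.** In Example 1, let $Z_t$ be the set that remains after $t$ steps of ordinary peeling of $\{0,\dots,N\}^\ell$. Every $x\in Z_{t+1}$ is a convex combination of other points of $Z_t$. By induction, $\mathcal S_t$ contains every point of $\mathcal S$ with $x\in Z_t$, including those with $v\neq0$. By (A), the rank is $\Omega(N^{2\ell/(\ell+1)})$.

### 4.4 Improving Direction Intersection Cuts

We first recall that short improving directions suffice. This is the decomposition argument of Cook et al. (1986).

**Lemma 3.** *Every point of $\mathcal S\setminus\mathcal F$ has an improving direction $g$ with $\|g\|_\infty\le n\Delta$ and $\|G^2g\|_\infty\le n\Delta$.*

*Proof.* Let $G$ be the matrix obtained by stacking $G^2$ on the identity, and let $g^0$ be an improving direction for the point. Consider the pointed cone of vectors $g$ for which each entry of $Gg$ is zero or has the sign of the corresponding entry of $Gg^0$. By Cramer's rule, it is generated by integer vectors $g^j$ with $\|Gg^j\|_\infty\le\Delta$.

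Write $g^0=\sum_j\lambda_jg^j$ with at most $n_2$ terms and $\lambda_j\ge0$. Then $g^0$ is a nonnegative integer combination of the vectors $g^j$ with $\lambda_j\ge1$ and the integer vector $\sum_j(\lambda_j-\lfloor\lambda_j\rfloor)g^j$. One of these vectors $g$ has $d^2g<0$. It satisfies $\|Gg\|_\infty\le n\Delta$. Each entry of $Gg$ lies between zero and the corresponding entry of $Gg^0$, so $g$ is also feasible. ∎

**Theorem 4.** *Every cutting sequence for IDICs has rank*
$$O\big((m_2+n)\,n^5\Delta^2\log(n\Delta N)\big),$$
*with an absolute implied constant.*

*Proof.* Let $s(z)=(A^2x+G^2y-b^2,\ z)$ be the vector of the $m=m_2+n$ slacks in the follower's constraints and the nonnegativity constraints. Let $B$ be the linear part of $s$. Define
$$W(z)=\prod_{i=1}^m\big(1+s_i(z)\big)^{1/(m+1)},\qquad\rho=\frac1{72n^2\Delta},\qquad c=\frac{\rho^2}{18(m+1)} .$$
The function $W$ is positive and concave on $\mathcal P$. Its maximum and minimum over $\mathcal P$ have ratio at most $1+n\Delta N$.

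Fix a small inequality $az\le\beta$ that is valid for $\mathcal F$. We prove the following for every $\mu>0$.

> If $az-\beta\le\mu W(z)$ on $\mathcal S_t$, then $az-\beta\le(1-c)\mu W(z)$ on $\mathcal S_{t+1}$.

This suffices. The hypothesis holds for $t=0$ with $\mu=(nN)^{n+1}/\min_{\mathcal P} W$. After $O(c^{-1}n\log(n\Delta N))$ rounds we then have $az-\beta<1$, and hence $az\le\beta$, on $\mathcal S_t$.

Let $K=\operatorname{conv}(\mathcal S_t)$. By concavity, the hypothesis holds on all of $K$. Fix $z\in\mathcal S_t$ with $az-\beta>(1-c)\mu W(z)$. We must show that $z\notin\operatorname{weak}(\mathcal S_t)$. The point $z$ is infeasible, so it has a direction $g$ as in Lemma 3. We use the norm
$$\|u\|=\max_i\frac{|(Bu)_i|}{1+s_i(z)} .$$

*Step 1: the ball $\{z+u\mid\|u\|\le18n\rho\}$ lies in $O_{\rm ID}(g)$.* Let $\nu_i$ be the negative part of the $i$th entry of $B(0,g)$. Then $0\le\nu_i\le\min\{s_i(z),n\Delta\}$. Since $18n\rho=1/(4n\Delta)$, every point of the ball satisfies
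$$1+s_i(z+u)\ge\Big(1-\frac1{4n\Delta}\Big)(1+\nu_i)>\nu_i .$$
Thus $s(z+u)+B(0,g)>-\mathbf 1$, as required.

*Step 2: a cap of $K$ containing $z$ is small.* Define the linear function
$$\zeta(u)=\frac{au-\mu\nabla W(z)u}{c\,\mu W(z)} .$$
Let $z+u\in K$, and put $r_i=(1+s_i(z+u))/(1+s_i(z))$. Let AM and GM be the arithmetic and geometric means of the $m+1$ numbers $1,r_1,\dots,r_m$. Then
$$\frac{W(z+u)}{W(z)}=\mathrm{GM},\qquad 1+\frac{\nabla W(z)u}{W(z)}=\mathrm{AM}.$$
The hypothesis at $z+u$ and the choice of $z$ give $au<\mu W(z)(\mathrm{GM}-1+c)$. Therefore
$$\zeta(u)<1-\frac{\mathrm{AM}-\mathrm{GM}}{c}\le1 .\tag{2}$$

Replacing the pair $1,r_i$ by $\sqrt{r_i},\sqrt{r_i}$ preserves the geometric mean. This shows that
$$\mathrm{AM}-\mathrm{GM}\ge\frac{(\sqrt{r_i}-1)^2}{m+1}\qquad\text{for every } i.$$
If $\zeta(u)\ge-1$, then (2) gives $|\sqrt{r_i}-1|\le\sqrt{2c(m+1)}=\rho/3$, and so $\|u\|\le\rho$. If $\zeta(u)<-1$, we apply this to $u/|\zeta(u)|$, which also lies in $K-z$. In both cases,
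$$\|u\|\le\rho\max\{1,-\zeta(u)\}\qquad\text{for all }u\in K-z .\tag{3}$$

*Step 3: a simplicial cone.* The set $K$ contains a point of $\mathcal F$, which lies outside $O_{\rm ID}(g)$. By Step 1 and (3), its displacement from $z$ has $\zeta<-1$. By convexity, there is a vector $e$ with $z-e\in K$ and $\zeta(e)=1$. By (3), $\|e\|\le\rho$.

For $u\in K-z$, write $u=\zeta(u)e+u'$ with $u'\in\ker\zeta$. By (2) and (3),
$$\|u'\|\le2\rho\max\{1,-\zeta(u)\}\le2\rho\big(2-\zeta(u)\big).$$

Choose an Auerbach basis of $\ker\zeta$, so that the basis vectors and their coordinate functionals all have norm one. In these coordinates, let
$$\Sigma=\Big\{w \;\Big|\; w_j\ge-1\text{ for all } j,\ \sum_jw_j\le n-1\Big\}.$$
This simplex contains the unit ball of $\ker\zeta$, and its vertices have norm at most $3(n-1)$. Hence $K$ is contained in the simplicial cone
$$R=z+\{\lambda e+u'\mid\lambda\le2,\ u'\in2\rho(2-\lambda)\Sigma\}.$$

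The part of $R$ with $\lambda\ge-1$ is a simplex containing $z$. Its vertices are $z+2e$ and the points $z-e+6\rho w$, where $w$ is a vertex of $\Sigma$. All of them are within distance $18n\rho$ of $z$. By Step 1, the simplex lies in $O_{\rm ID}(g)$, and (★) shows that $z\notin\operatorname{weak}(\mathcal S_t)$. ∎

**Discussion.** An improving direction remains valid when each slack changes by a small fraction of one plus its value. The function $W$ is strictly concave on exactly this scale. Dillon and Varadarajan (2023) used a strictly convex function to bound the length of grid peeling, and the norm above is modeled on the local norm of the logarithmic barrier. For a totally unimodular follower, the bound is polynomial in $n$, $m_2$ and $\log N$.

**Example 2.** Let $k\ge1$, $4\le M\le N$ and $\Gamma=kM$. The leader chooses $x\in[0,M]^k$ and $w\in[0,N]$. The follower chooses $(y',\sigma)\in\mathbb Z^k_+\times\mathbb Z_+$ to maximize $\sigma$, subject to
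$$y'\le x,\qquad y'\ge x-\Gamma\sigma\mathbf 1,\qquad y'\le\Gamma(1-\sigma)\mathbf 1,\qquad\sigma\le w .$$
The leader imposes $\sigma\le0$ and maximizes $w$.

The follower's feasible responses are $(x,0)$ and, when $w\ge1$, also $(0,1)$. Thus $\mathcal S$ is a copy of $\{0,\dots,M\}^k\times\{0,\dots,N\}$, and $\mathcal F$ is its subset with $w=0$.

**Theorem 5.** *In Example 2, the following hold.*

*(a) If $k=1$, $M$ is even and $N\ge M^6$, then $M\le\Delta\le2M+1$ and the IDIC rank is $\Theta(\Delta^2\log N)$.*

*(b) If $M=N\ge8$ is a multiple of 4, then the IDIC rank is $\Theta(N^{2D/(D+1)})$, where $D=k+1$.*

*(c) The ISIC rank is 1.*

*Proof.* The only improving direction at a point with $w\ge1$ is $(-x,1)$. Each set $O_{\rm ID}(g)$ therefore meets $\mathcal S$ within one column, and Proposition 4 gives the lower bounds in (a) and (b). The upper bounds are Theorems 4 and 1. For $k=1$, the columns of $x$, $w$ and $y'$ form a totally unimodular matrix. Expanding along the column of $\sigma$ gives $\Delta\le2M+1$, and $M$ is itself an entry.

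For (c), the set $O_{\rm IS}((0,1))$ meets the affine hull of $\mathcal S$ in
$$\{x\in(-1,\Gamma+1)^k,\ w>0\}.$$
With $\varepsilon=1/(k+1)$, the simplex $\{x\ge-\varepsilon\mathbf 1,\ \sum_ix_i\le\Gamma+\varepsilon\}$ lies in $(-1,\Gamma+1)^k$ and contains $[0,M]^k$ in its interior. Place it at level $w=0$, and take the cone through it with apex at $x=0$ and very large $w$. This cone contains $\mathcal S$. Its part with $w\ge1/2$ is a simplex in $O_{\rm IS}((0,1))$. Add short edges at the apex to make this simplex $n$-dimensional. By (★), all points with $w\ge1$ are deleted in one round. ∎

### 4.5 Comparison of the Classes

The table collects the results for fixed numbers of variables and constraints.

| Class | Worst-case rank | Attained by |
|---|---|---|
| Generalized Chvátal | $\Theta(N^{2D/(D+1)})$ | Example 1 |
| ISIC, $\ell<D$ | $\Theta(N^{2(\ell+1)/(\ell+2)})$ | Example 1 |
| Hypercube, $\ell<D$ | $\Theta(N^{2\ell/(\ell+1)})$ | Example 1 |
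| IDIC, $N\ge\Delta^6$ | $\Theta(\Delta^2\log N)$ | Example 2 |
| IDIC, $\Delta$ unrestricted | $\Theta(N^{2D/(D+1)})$ | Example 2 |

With $\ell=2$ and $D=10$, for instance, the first three classes have ranks of order $N^{20/11}$, $N^{3/2}$ and $N^{4/3}$ on Example 1. The IDIC rank on the same instances is $O(\log N)$. For a fixed follower matrix, IDICs are thus the only one of the four classes whose rank is always polynomial in the encoding length of the bounds. This agrees with the advantage that Tahernejad and Ralphs (2025) anticipated and observed.

The advantage depends on the coefficients. By Theorem 5, a single column of big-$M$ coefficients can make IDICs as slow as no-good cuts, on instances that one ISIC solves.

In both examples, every infeasible point of $\mathcal S$ has a better first-level objective value than the optimum. The lower bounds therefore apply already to closing the optimality gap. They also apply when a bilevel-free set is enlarged by dropping inequalities that hold throughout $\mathcal S$, as for type II ISICs, since this does not change its intersection with $\mathcal S$.

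## 5 Conclusions

We have determined the worst-case rank of the four classes of bilevel cuts that apply to general integer variables. Three of them behave like grid peeling, in dimensions $D$, $\ell+1$ and $\ell$. Improving direction cuts instead reduce a weighted violation geometrically, at a rate governed by the follower's subdeterminants.

The results count rounds rather than individual cuts, and they do not cover branching or continuous variables. Two further restrictions concern only the upper bounds. We have not charged for integrality cuts, and we have allowed simplicial cones whose apex lies outside the current relaxation. It remains open whether the logarithmic bound of Theorem 4 holds when IDICs are generated only from feasible bases.
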